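# Errors-in-variables regression with noise uniform on a convex body: polynomial and logarithmic rates

Claude

*Autonomous unpublished manuscript*

**Abstract** We study pointwise errors-in-variables regression in $\mathbb R^d$ when the covariate has a compactly supported density, the response has a fourth moment, and the measurement error is uniform on a known convex body. For every body, we give an estimator that is strongly consistent at Lebesgue points where the design density is positive. It converges at the rate $(\ln\ln n/\ln n)^{2\beta}$ when the regression function and the design density are $\beta$-Hölder. For $d\le2$, a polynomial rate is always possible. For $d\ge3$ and $s\ge2$, all bodies with a positively curved $C^s$ boundary admit a polynomial rate if and only if $s>2$ and $s\ge(d+1)/2$, and the minimax rate is then $n^{-\beta/(2\beta+2d+1)}$. Otherwise there are such bodies, arbitrarily close to a ball, whose minimax risk is bounded below by a power of $1/\ln n$. The characteristic functions of these noises have zeros whose orders grow like a power of the frequency.

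**Keywords** Errors-in-variables · Fourier-oscillating noise · Convex body · Strong consistency · Minimax rate

## 1 Introduction

Suppose that we observe independent and identically distributed pairs $(W_j,Y_j)\in\mathbb R^d\times\mathbb R$, $j=1,\dots,n$, with
$$Y_j=m(X_j)+\varepsilon_j,\qquad W_j=X_j+\delta_j.\tag{1}$$
Here $E(\varepsilon_j\mid X_j)=0$, and the noise $\delta_j$ is independent of $(X_j,\varepsilon_j)$ and has a known density $f_\delta$. The unknown density $f_X$ of $X_j$ is supported in a given cube $\Omega$. We want to estimate $m(x)$ at an interior point $x$ of $\Omega$. Throughout, $p=mf_X$ and $f^{ft}(t)=\int f(u)e^{it\cdot u}\,du$.

For $d=1$ and $f_\delta^{ft}$ without zeros, Fan and Truong (1993) found two regimes. The optimal rates are polynomial for ordinary smooth noises such as the Laplace law, and logarithmic for supersmooth noises such as the normal law. Uniform noise belongs to neither class, because its characteristic function has zeros. One-dimensional noises with zeros are treated by Hall and Meister (2007), Delaigle and Meister (2011), Belomestny and Goldenshluger (2021), and Goldenshluger and Kim (2021). For uniform noise and its convolution powers, this work shows that the ordinary smooth rates survive when $f_X$ is compactly supported. For general noises, Meister (2007) and Gassiat et al. (2022) obtain logarithmic rates of density estimation by analytic continuation.

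Guo and Liu (2017) took the problem to $\mathbb R^d$. For compactly supported $f_X$, they proved strong consistency when the zeros of $f_\delta^{ft}$ come from a factor $\prod_l\sin^{v_l}(\pi t_l/\lambda_l)$. This covers noise uniform on a box. It does not cover noise uniform on a disc, which is used to mask locations (Armstrong et al. 1999), or on a general convex body.

We therefore let $\delta$ be uniform on a convex body $K$, that is, a compact convex set with interior points. The density $f_\delta$ then jumps along the whole of $\partial K$. One would expect such a noise to be ordinary smooth apart from its zeros, and the compact support of $f_X$ to make the zeros harmless. We show that the resulting prediction of a polynomial rate is right for $d\le2$ and wrong for every $d\ge3$. Among positively curved bodies, we determine exactly how much boundary smoothness restores it.

Fix $\beta>0$, a closed ball $D$ centered at $x$ in the interior of $\Omega$, and $B>\max\{5,|\Omega|,|\Omega|^{-1}\}$. Let $\mathcal P_\beta$ consist of the laws of $(X,Y)$ in (1) for which
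$$EY^4\le B,\qquad f_X(x)\ge 1/B,\qquad \|f_X\|_{C^\beta(D)}\le B,\qquad\|p\|_{C^\beta(D)}\le B,$$
and define the minimax risk
$$\mathcal R_n(K)=\inf_{\hat m_n}\sup_{\mathcal P_\beta}E|\hat m_n(x)-m(x)|.$$
We call $K$ *positively curved* if $\partial K$ is $C^2$ with positive principal curvatures. Our results are the following.

1. Every convex body satisfies $n^{-\beta/(2\beta+2d+1)}\lesssim\mathcal R_n(K)\lesssim(\ln\ln n/\ln n)^{2\beta}$. For $d\le2$, the risk is at most a negative power of $n$ (Theorems 1 and 2).
2. If $d\ge2$ and $K$ is positively curved with a $C^s$ boundary, where $s>2$ and $s\ge(d+1)/2$, then $\mathcal R_n(K)\sim n^{-\beta/(2\beta+2d+1)}$ (Theorem 2).
3. If $d\ge3$, then for every other $s\ge2$ there are positively curved $C^s$ bodies with $\mathcal R_n(K)\gtrsim(\ln n)^{-\kappa\beta}$ for all large $n$, where $\kappa=\kappa(d,s)$. They approximate every $C^\infty$ positively curved body in the $C^s$ norm (Theorem 4).

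The third statement is the main one. It rests on Theorem 3, which constructs convex bodies whose Fourier transforms vanish to order at least $|t_j|^c$ at points $t_j$ tending to infinity. To our knowledge, such bodies were not known before.

Several tools are borrowed. Lemma 1 uses a classical division argument for entire functions (Ehrenpreis 1960; Hörmander 1983, Chap. 16). Lemma 2 combines the theorem of Logvinenko and Sereda (1974) with a low-regularity form of the stationary phase estimates of Herz (1962). The passage from a positivity statement to exactly vanishing moments follows the topological idea that Bondarenko et al. (2013) used for spherical designs.

Section 2 treats arbitrary convex bodies, and Sect. 3 treats smooth ones. Section 4 constructs the zeros of high order, and Sect. 5 derives the logarithmic lower bound. Section 6 lists what remains open.

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$, and $a\sim b$ if also $b\lesssim a$. The positive constants $c,C$ may change from line to line.

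## 2 Consistency for an arbitrary convex body

We first bound $g^{ft}$ in terms of $g*f_\delta$, without locating the zeros of $f_\delta^{ft}$.

**Lemma 1** *Let $\delta$ be uniform on a convex body $K$. For $t\in\mathbb R^d$, put $r=2+|t|$ and $\ell=\sqrt r\ln r$. There is $C=C(K,\Omega)$ such that*
$$|g^{ft}(t)|\le e^{C\ell}\,\|g*f_\delta\|_1\qquad\text{for all }g\in L^1(\Omega).$$
*If $d\le2$, the same holds with $\ell=\ln r$.*

*Proof* Write $t=|t|e$ with $|e|=1$. After a translation of $K$, we may assume that $u\mapsto e\cdot u$ attains its minimum over $K$ at $0\in K$. Put $T=e\cdot\delta\ge0$ and $F(z)=Ee^{izT}$. Shrinking $K$ towards $0$ shows that $P(T\le\tau)\gtrsim\tau^d$ for $0<\tau\le1$. We claim that some $z_0\in\mathbb C$ satisfies
$$\big|z_0-|t|\big|\le C_0\ell,\qquad|F(z_0)|\ge e^{-C_0\ell}.\tag{2}$$

Let $y=Ar\ln r$ with a large constant $A$. Splitting the expectation at $T=1/r$ gives
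$$\operatorname{Re}F(|t|+iy)\ge e^{-1}\cos(1)\,P(T\le1/y)-r^{-A}\ge r^{-C}.$$
Since $|F|\le1$ in the closed upper half-plane and $\ell\le y$, Poisson's inequality yields
$$-C\ln r\le\frac1\pi\int\frac{y\ln|F(|t|+\tau)|}{y^2+\tau^2}\,d\tau\le\frac{\ell}{\pi y}\max_{|\tau|\le\ell}\ln|F(|t|+\tau)|.$$
This is (2) with $\ell=\sqrt r\ln r$.

Now let $d\le2$. The density of $T$ is then concave on its support $[0,w]$, where $w\sim1$. Replace it on $[w/2,\infty)$ by a supporting line at $w/2$. The resulting concave function has the form $a_0+a_1\tau+\int\min(\tau,\sigma)\,\nu(d\sigma)$ with $\nu\ge0$. Its Laplace transform $\tilde F$ satisfies
$$\zeta^2\tilde F(\zeta)=a_0\zeta+a_1+\int(1-e^{-\zeta\sigma})\,\nu(d\sigma),\qquad|\tilde F(\zeta)-F(i\zeta)|\lesssim e^{-w\operatorname{Re}\zeta/2}$$
for $\operatorname{Re}\zeta\ge1$. Take $\zeta=\lambda-i|t|$ with $\lambda=A\ln r$ and $A$ large. Then
$$\operatorname{Re}\big(\zeta^2\tilde F(\zeta)\big)\ge\lambda^2\tilde F(\lambda)\ge\lambda^2\big(e^{-1}P(T\le1/\lambda)-Ce^{-w\lambda/2}\big)\ge c.$$
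Hence $|F(i\zeta)|\ge r^{-C}$, which is (2) with $\ell=\ln r$.

Finally, let $G(z)=g^{ft}(ze)$. On the circle $|z-z_0|=2C_0\ell$ we have $|F|\le e^{C\ell}$ and $|FG|\le e^{C\ell}\|g*f_\delta\|_1$. The mean of $\ln|F|$ over this circle is at least $\ln|F(z_0)|$, so the mean of $\big|\ln|F|\big|$ is $O(\ell)$. The Poisson kernel of the disc at the point $|t|$ is at most $3$. Applying Poisson's inequality to $\ln|G|=\ln|FG|-\ln|F|$ proves the lemma. □

Let $\varphi$ be a real Schwartz function such that $\varphi^{ft}$ equals $1$ near $0$ and is supported in the unit ball. Put $\varphi_h=h^{-d}\varphi(\cdot/h)$ for $0<h\le1/2$. By Lemma 1,
$$\Big|\int\varphi_h(u-x)g(u)\,du\Big|\le\exp\big(Ch^{-1/2}\ln(1/h)\big)\,\|g*f_\delta\|_1.$$
The Hahn–Banach theorem therefore gives a real function $\psi_h$ with $\|\psi_h\|_\infty\le\exp(Ch^{-1/2}\ln(1/h))$ and
$$\int\psi_h\,(g*f_\delta)=\int\varphi_h(u-x)g(u)\,du\qquad\text{for all }g\in L^1(\Omega).\tag{3}$$
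It does not depend on the law of $(X,Y)$. Define
$$f_{X,n}(x)=\frac1n\sum_{j=1}^n\psi_h(W_j),\qquad p_n(x)=\frac1n\sum_{j=1}^nY_j\psi_h(W_j),\qquad\hat m_n(x)=\frac{p_n(x)}{f_{X,n}(x)},\tag{4}$$
with $\hat m_n(x)=0$ if the denominator vanishes.

**Theorem 1** *Consider model (1) with $\delta$ uniform on a convex body $K$ and $EY^4<\infty$. Use $h=(A\ln\ln n/\ln n)^2$ in (4), where $A=A(K,\Omega)$ is large enough.*

*(a) If $x$ is a Lebesgue point of $f_X$ and $p$, and $f_X(x)>0$, then $\hat m_n(x)\to m(x)$ almost surely.*

*(b) For every law in $\mathcal P_\beta$, $|\hat m_n(x)-m(x)|=O(h^\beta)$ almost surely. Moreover, $\mathcal R_n(K)\lesssim(\ln\ln n/\ln n)^{2\beta}$.*

*(c) If $d\le2$, then $\mathcal R_n(K)\lesssim n^{-c}$ for some $c=c(K,\Omega,\beta)>0$.*

*Proof* By (3), $Ep_n(x)=\int\varphi_h(u-x)p(u)\,du$. This tends to $p(x)$ at a Lebesgue point. It equals $p(x)+O(h^\beta)$ uniformly over $\mathcal P_\beta$, because all moments of $\varphi$ of positive order vanish.

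For large $A$ we have $\|\psi_h\|_\infty\le n^{1/8}$, so that $E|p_n(x)-Ep_n(x)|^4\lesssim n^{-3/2}$. As in Meister (2009) and Guo and Liu (2017), Markov's inequality and the Borel–Cantelli lemma give $p_n(x)-Ep_n(x)=O(n^{-1/10})$ almost surely. The same holds for $f_{X,n}$, and the almost sure assertions follow.

On $\mathcal P_\beta$ we have $|m(x)|\le B^2$. After truncation of $\hat m_n(x)$ to $[-B^2,B^2]$,
$$|\hat m_n(x)-m(x)|\lesssim|p_n(x)-p(x)|+|f_{X,n}(x)-f_X(x)|.\tag{5}$$
This gives the risk bound in (b). For $d\le2$, Lemma 1 allows $\|\psi_h\|_\infty\le h^{-C}$. Then $\mathcal R_n(K)\lesssim h^\beta+h^{-C}n^{-1/2}$ for every small $h$, which proves (c). □

## 3 Polynomial rates with smooth boundaries

Let $d\ge2$, put $\alpha=(d+1)/2$, and denote the unit sphere by $S$. Translating $K$ does not change the estimation problem, so we describe $K$ by a positive radial function:
$$K=K(R)=\{\tau\theta:\ \theta\in S,\ 0\le\tau\le R(\theta)\}.$$
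Assume that $K$ is positively curved. For a unit vector $e$, let $\Phi(\theta)=R(\theta)\,\theta\cdot e$. For $r>0$ and smooth $\chi$ on $\mathbb R^d$, the divergence theorem gives
$$\Lambda_r(R,\chi):=\int_{K(R)}\Big(\chi+\frac{\partial_e\chi}{ir}\Big)e^{ire\cdot u}\,du=\frac1{ir}\int_Sa\,e^{ir\Phi}\,d\theta,\tag{6}$$
where $a(\theta)=\chi(R\theta)\,R^{d-2}(R\theta-\nabla R)\cdot e$.

The phase $\Phi$ has two critical points $\theta_\pm$, at which the outer normal is $\pm e$. The Gauss map is bi-Lipschitz, so both are nondegenerate and
$$|\nabla\Phi(\theta)|\sim\varrho(\theta):=|\theta-\theta_+|\,|\theta-\theta_-|.\tag{7}$$
The constants depend only on $\|R\|_{C^2}$ and on lower bounds for $R$ and the curvatures.

A smooth partition of unity cuts the last integral in (6) into two caps of radius $\rho_1$ around $\theta_\pm$ and dyadic rings of radii $\rho$, with $\rho_1\le\rho\lesssim1$. In normal coordinates centered at $\theta_\pm$, a ring contributes, up to a unimodular factor,
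$$\rho^{d-1}\int a_\rho(z)e^{i\lambda\Phi_\rho(z)}\,dz,\qquad\lambda=r\rho^2,\qquad\Phi_\rho(z)=\frac{\Phi(\rho z)-\Phi(0)}{\rho^2}.\tag{8}$$
Here $a_\rho$ is $a(\rho\,\cdot)$ times the cutoff and the Jacobian. On its support, $|\nabla\Phi_\rho|\sim1$ and $\|\Phi_\rho\|_{C^2}\lesssim1$. The part of $S$ far from both critical points is covered by finitely many charts, which count as rings with $\rho\sim1$.

We also use the Logvinenko–Sereda theorem. It states that if $E\subset\mathbb R^d$ meets every ball of some fixed radius in measure at least $c$, then $\|G^{ft}\|_{L^2(\mathbb R^d)}\lesssim\|G^{ft}\|_{L^2(E)}$ for all $G\in L^2$ supported in a fixed bounded set.

**Lemma 2** *Let $K$ be positively curved with a $C^s$ boundary, where $s>2$ and $s\ge\alpha$. Then*
$$\int|g^{ft}(t)|^2(1+|t|)^{-2\alpha}\,dt\lesssim\|g*f_\delta\|_2^2\qquad\text{for all }g\in L^1(\Omega).$$

*Proof* All estimates are uniform in $e$. In (6), take either $\chi=1$ or $\chi=\chi_0((\cdot-R(\theta_+)\theta_+)/\rho_0)$. Here $\chi_0\in C_c^\infty$ is fixed with $\chi_0(0)=1$, and $\rho_0$ is small. In the second case, only rings with $\rho\lesssim\rho_0$ occur.

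By Taylor's formula, $\Phi_\rho$ and $a_\rho$ differ by $O(\rho^{s-2})$, in $C^s$ and $C^{s-1}$ respectively, from functions in a bounded subset of $C^\infty$. The constants do not depend on $\rho_0$. After a further partition into boundedly many pieces, take $\Phi_\rho$ as one of the coordinates.

Let $\Theta$ be this change of variables. For small $\rho$, let $\Theta_0$ be the corresponding change for the smooth approximation of $\Phi_\rho$. The identity
$$\Theta^{-1}=\Theta_0^{-1}\circ\big(\mathrm{id}-(\Theta-\Theta_0)\circ\Theta^{-1}\big)$$
shows that $\Theta^{-1}-\Theta_0^{-1}=O(\rho^{s-2})$ in $C^s$. So the new amplitude is the sum of two compactly supported functions, one uniformly smooth and the other $O(\rho^{s-2})$ in $C^{s-1}$. For $\rho\sim1$ this holds with smooth part zero. Since the phase is now linear, (8) is bounded for $\lambda\ge1$ by a constant times
$$\rho^{d-1}\big(\lambda^{-s}+\rho^{s-2}\lambda^{1-s}\big)\le r^{-(d-1)/2}\big(\lambda^{-1}+\rho^{s-2}\big).\tag{9}$$
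The inequality uses $s\ge\alpha$. Because $s>2$, the right side is summable over the rings. Taking $\chi=1$ and $\rho_1=r^{-1/2}$, and bounding the caps by their area, we get
$$|f_\delta^{ft}(t)|\lesssim(1+|t|)^{-\alpha}.\tag{10}$$

Next take the localized $\chi$ and $\rho_1=(\lambda_1/r)^{1/2}$. Rescale the cap by $r^{1/2}$. As $r\to\infty$, its contribution has modulus $r^{-(d-1)/2}(|a(\theta_+)\mathcal F|+o(1))$, where $\mathcal F$ is the Fresnel integral of the Hessian of $\Phi$, smoothly truncated at radius $\lambda_1^{1/2}$. We have $|a(\theta_+)|\sim1$, and $|\mathcal F|\sim1$ for all large $\lambda_1$. By (9), the rings contribute at most $Cr^{-(d-1)/2}(\lambda_1^{-1}+\rho_0^{s-2})$. Fixing $\lambda_1$ large and $\rho_0$ small, we obtain $|\Lambda_r(R,\chi)|\gtrsim r^{-\alpha}$ for large $r$.

By (10), the term containing $\partial_e\chi$ in (6) is $O(r^{-\alpha-1})$. Hence, for large $|t|$ and $e=t/|t|$,
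$$|t|^{-\alpha}\lesssim|(\chi f_\delta)^{ft}(t)|\lesssim\int|\chi^{ft}(\xi)|\,|f_\delta^{ft}(t-\xi)|\,d\xi.$$
The function $|\chi^{ft}|$ decays rapidly and does not depend on $e$. By (10), the inequality persists when the integral is restricted to a large fixed ball. Using (10) again, we find that for small $c$ the set
$$E=\{t:\ |f_\delta^{ft}(t)|\ge c(1+|t|)^{-\alpha}\}$$
satisfies the hypothesis of the Logvinenko–Sereda theorem.

Define $k$ by $k^{ft}=(1+|\cdot|)^{-\alpha}*|\chi_0^{ft}|^2$. Then $k\in L^2$ has compact support and $k^{ft}\sim(1+|t|)^{-\alpha}$. Applying that theorem to $G=g*k$ finishes the proof. □

**Theorem 2** *Every convex body $K\subset\mathbb R^d$, $d\ge1$, satisfies $\mathcal R_n(K)\gtrsim n^{-\beta/(2\beta+2d+1)}$. If $d\ge2$ and $K$ is positively curved with a $C^s$ boundary, where $s>2$ and $s\ge(d+1)/2$, then*
$$\mathcal R_n(K)\sim n^{-\beta/(2\beta+2d+1)}.$$

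*Proof* Let $h=n^{-1/(2\beta+2d+1)}$. For the upper bound, Lemma 2 and the Cauchy–Schwarz inequality give
$$\Big|\int\varphi_h(u-x)g(u)\,du\Big|\lesssim h^{-\alpha-d/2}\|g*f_\delta\|_2.$$
So (3) has a solution with $\|\psi_h\|_2^2\lesssim h^{-2d-1}$, which we use in (4). Since
$$E(1+Y^2)\psi_h^2(W)\le\|f_\delta\|_\infty\|\psi_h\|_2^2\,E(1+Y^2),$$
inequality (5) gives $\mathcal R_n(K)\lesssim h^\beta+(nh^{2d+1})^{-1/2}\lesssim h^\beta$.

For the lower bound, take $\zeta\in C_c^\infty$ with $\zeta(0)=1$ and $\int\zeta=0$, and put $g=c_0h^\beta\zeta((\cdot-x)/h)$. Let $X$ be uniform on $\Omega$, and let $Y\in\{-1,1\}$ have regression function $0$ or $g$. For small $c_0$ and large $n$, both laws belong to $\mathcal P_\beta$.

The function $g*f_\delta$ is $O(c_0h^{\beta+d})$ and vanishes outside an $O(h)$-neighborhood of $x+\partial K$. By convexity, the density $f_W$ of $W$ is bounded below on $D+K$. The $\chi^2$-divergence between the two laws of $(W,Y)$ is therefore
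$$|\Omega|^{-2}\int\frac{(g*f_\delta)^2}{f_W}\lesssim c_0^2h^{2\beta+2d+1}=\frac{c_0^2}n.$$
Le Cam's two-point bound gives $\mathcal R_n(K)\gtrsim g(x)=c_0h^\beta$. □

## 4 Zeros of unbounded order

From now on we consider the values of $s\ge2$ that Theorem 2 leaves out when $d\ge3$:
$$d=3\ \text{ and }\ s=2,\qquad\text{or}\qquad d\ge4\ \text{ and }\ 2\le s<\alpha.\tag{11}$$
In both cases $s\le d-1$.

The idea is to cancel the contribution of the two critical points in (6) by small ripples on $\partial K$ that resonate with $e^{ire\cdot u}$. One difficulty is that a polynomial may be tiny on $\partial K$ and much larger just off it, so that the effect of a ripple is far from linear. We remove this difficulty by adding a slower ripple first.

Fix a unit vector $e$ and a positively curved body $K(R_*)$ with $R_*\in C^\infty(S)$. Choose $\epsilon_0>0$ so small that, for all $R$ in
$$\mathcal U=\{R:\ \|R-R_*\|_{C^2}\le\epsilon_0\},$$
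the set $K(R)$ is a convex body with uniform positive lower bounds on $R$ and on the curvatures. Then (7) holds uniformly on $\mathcal U$, and $\theta_\pm$ depend continuously on $R$. Multiplicative constants below may depend on $R_*$, but exponents depend only on $d$ and $s$.

Let $\Pi_N$ be the space of complex polynomials on $\mathbb R^d$ of degree at most $N$, and let $L=6d+6$. We call $R_0$ *$N$-regular* if
$$\|R_0-R_*\|_{C^2}\le\epsilon_0/2\qquad\text{and}\qquad\|R_0\|_{C^L}\le N.$$
With the Chebyshev polynomial $T_M$, define
$$R_1(\theta)=R_0(\theta)+b\,T_M(\theta_1),\qquad M=N^3,\qquad b=N^{-6d-1}.\tag{12}$$
Since $|T_M^{(l)}|\le M^{2l}$ on $[-1,1]$, we have $\|R_1-R_0\|_{C^d}\lesssim1/N$. In particular, $R_1\in\mathcal U$ for large $N$.

**Lemma 3** *There is $C_1=C_1(d)\ge1$ such that the following holds for large $N$, with $H=N^{C_1}$. If $R_0$ is $N$-regular, then $\|R_1\|_{C^L}\le H$. Every $P\in\Pi_N$ with $|P|\le1$ on $\partial K(R_1)$ satisfies*
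$$|P|\lesssim1\quad\text{and}\quad|\nabla P|\le H\qquad\text{within distance }1/H\text{ of }\partial K(R_1),$$
*and the function $\theta\mapsto P(R_1(\theta)\theta)$ has $C^L$ norm at most $H$.*

*Proof* By Jackson's theorem on the sphere (Dai and Xu 2013), there is a real polynomial $Q$ of degree at most $N$ with $|Q-R_0|\lesssim N^{-L}\|R_0\|_{C^L}\le bN^{-4}$ on $S$. Put
$$G(\theta,z)=P\big((Q(\theta)+bz)\theta\big),\qquad\Gamma=\max_{S\times[-1,1]}|G|.$$
The polynomial $G$ has degree at most $N(N+1)$ in $\theta$ and at most $N$ in $z$. The inequalities of Chebyshev and Markov for polynomials give
$$|G|\lesssim\Gamma,\qquad|\partial_zG|\lesssim N^2\Gamma\qquad\text{for }|z|\le1+N^{-2}.\tag{13}$$

Let $|G(\theta,z)|=\Gamma$. Parametrize a great circle through $\theta$ and $(1,0,\dots,0)$ by the angle $\phi$ from the latter point. On this circle, $T_M(\theta_1)=\cos M\phi$. So the circle contains a point $\theta'$ within $2\pi/M$ of $\theta$ such that $T_M(\theta'_1)=z$. Bernstein's inequality for trigonometric polynomials gives $|G(\theta',z)|\ge\Gamma(1-C/N)$. Moreover,
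$$P(R_1(\theta')\theta')=G\big(\theta',z+O(N^{-4})\big).$$
By (13), $1\ge\Gamma(1-C/N)$, so $\Gamma\le2$ for large $N$.

Since $R_1$ has a bounded Lipschitz constant, every point within $bN^{-3}$ of $\partial K(R_1)$ has the form $(Q(\theta)+bz)\theta$ with $|z|\le1+N^{-2}$. Thus $|P|\lesssim1$ at these points. Markov's inequality on balls of radius $bN^{-3}/2$ bounds the derivatives of $P$ of order $l\le L$ by $C(N^5/b)^l$ in the neighborhood of half that width. All assertions now follow from (12) and the chain rule. □

By homogeneity, Lemma 3 also shows that no nonzero $P\in\Pi_N$ vanishes on $\partial K(R_1)$. The next lemma measures what has to be cancelled.

**Lemma 4** *Let $R\in\mathcal U$, let $P$ be a polynomial, and put $v(\theta)=P(R(\theta)\theta)$. Suppose that $\|R\|_{C^{d+1}}\le H$ and $\|v\|_{C^d}\le H$, where $H\ge2$. There is $C_2=C_2(d)$ such that, for $r\ge H^{C_2}$,*
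$$|\Lambda_r(R,P)|\lesssim r^{-\alpha}\big(|v(\theta_+)|+|v(\theta_-)|+r^{-1/4}\big).$$

*Proof* The amplitude in (6) satisfies $\|a\|_{C^d}\lesssim H^2$ and $|a(\theta_\pm)|\lesssim|v(\theta_\pm)|$. Take $\rho_1=r^{-1/2}$. On a ring with $\rho\le H^{-2}$, we have
$$\|\Phi_\rho\|_{C^{d+1}}\lesssim1,\qquad\|a_\rho\|_{C^d}\lesssim|v(\theta_\pm)|+H^2\rho.$$
Integrating by parts $d$ times bounds (8) by $C\rho^{d-1}(r\rho^2)^{-d}(|v(\theta_\pm)|+H^2\rho)$. These rings and the two caps together contribute
$$O\Big(r^{-(d-1)/2}\big(|v(\theta_+)|+|v(\theta_-)|+H^2r^{-1/2}\big)\Big).$$
On the rest of $S$ we have $|\nabla\Phi|\gtrsim H^{-2}$, and $d$ integrations by parts give $O(H^{C(d)}r^{-d})$. It remains to divide by $r$. □

Put $J=J(N)=1$ if $d=3$, and $J=N$ if $d\ge4$. The additional frequencies $2r,\dots,Jr$ below are needed only for the normal responses in Theorem 4. We regard $\Pi_N^J$ as a real Euclidean space with norm $\|\cdot\|$ and closed unit ball $\mathcal B_N$. Note that the volume integral in (6) defines $\Lambda_r(R,P)$ for every positive continuous $R$.

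**Lemma 5** *Assume (11). There is an integer $q=q(d,s)$ such that the following holds for large $N$, with $r=N^q$. To each $N$-regular $R_0$ and each $\mathbf P=(P_1,\dots,P_J)\in\mathcal B_N$ one can assign a function $R_2\in C^L(S)$, depending continuously on $(R_0,\mathbf P)\in C^L\times\mathcal B_N$, with these properties.*

*(a) $\|R_2-R_0\|_{C^s}\lesssim(\ln N)^{-1/2}$, $\ \|R_2-R_0\|_\infty\le1/N$, and $\|R_2\|_{C^L}\le r^L$.*

*(b) If $\|\mathbf P\|=1$ and $R$ is continuous with $\|R-R_2\|_\infty\le r^{-2d}$, then*
$$\operatorname{Re}\sum_{k=1}^J\Lambda_{kr}(R,P_k)>0.$$

*Proof* Take $R_1$ and $H$ from Lemma 3, and let $\Phi$, $\theta_\pm$ and $\varrho$ refer to $R_1$. Note that $J\le H$. Choose $q\ge L$ so large that
$$r\ge H^{C_2},\qquad r^{1/8}\ge H^{2d+2},\qquad\text{and, if }d\ge4,\quad r^{\alpha-s}\ge H^{2d+2}.\tag{14}$$
The notation $o(\cdot)$ refers to $N\to\infty$, uniformly in $R_0$ and $\mathbf P$.

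*Step 1: the fast ripple.* For $\mathbf P\ne0$, let $\mu=\max_k\max_{\partial K(R_1)}|P_k|>0$, and put
$$v_k(\theta)=\frac{P_k(R_1(\theta)\theta)}\mu,\qquad U_k=\frac{v_k}{(|v_k|^2+\tau^2)^{1/2}},\qquad\tau=H^{-d-1}.$$
With $\eta=(\ln N)^{-1/2}$, define a local frequency and an envelope by
$$\omega=r\big(\varrho^2+r^{-1/2}\big)^{1/2},\qquad A=\eta J^{-d-1}\omega^{-s}.$$
Set
$$R_2=R_1+\Delta,\qquad\Delta=\|\mathbf P\|\,A\sum_{k=1}^J\operatorname{Re}\big(U_ke^{ikr\Phi}\big),$$
and let $\Delta=0$ for $\mathbf P=0$.

*Step 2: proof of (a).* We have $r^{3/4}\le\omega\lesssim r$. By (7), $|\nabla(r\Phi)|\lesssim\omega$. For $2\le l\le L$, we have $|\nabla^l(r\Phi)|\lesssim rH\le\omega^l$. Also
$$|\nabla^lU_k|\lesssim(H/\tau)^l\le\omega^l,\qquad|\nabla^lA|\lesssim Ar^{l/2}\le A\omega^l.$$
Consequently,
$$|\nabla^l\Delta|\lesssim\eta J^{l-d}\omega^{l-s},\qquad0\le l\le L.\tag{15}$$
This gives the last two bounds in (a), and it gives $\|\Delta\|_{C^s}\lesssim\eta$ when $s$ is an integer.

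Otherwise, let $l=\lfloor s\rfloor\le d-1$ and work in a chart. Since $|\nabla\omega|\lesssim r$, the function $1/\omega$ has Lipschitz constant $O(r^{-1/2})$. If $|\theta-\theta'|\le1/\omega(\theta)$, use (15) of order $l+1$ along the segment. If not, both $1/\omega(\theta)$ and $1/\omega(\theta')$ are $O(|\theta-\theta'|)$, and we use (15) of order $l$ at the two points. In either case,
$$|\nabla^l\Delta(\theta)-\nabla^l\Delta(\theta')|\lesssim\eta|\theta-\theta'|^{s-l}.$$
Together with the bound following (12), this proves (a).

Continuity at $\mathbf P\ne0$ is clear from the formulas. At $\mathbf P=0$ it follows from the factor $\|\mathbf P\|$, because (15) also holds for $\Delta/\|\mathbf P\|$.

*Step 3: the gain from the ripple.* Let $\|\mathbf P\|=1$ and $\tilde P_k=P_k/\mu$. Put
$$\Sigma(R)=\operatorname{Re}\sum_{k=1}^J\Lambda_{kr}(R,\tilde P_k),\qquad I=\sum_{k=1}^J\int_SA|v_k|,\qquad A_0=\eta J^{-d-1}r^{-s}.$$
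Some $|v_k|$ attains the value $1$, and $|\nabla v_k|\le H$. Since $A\gtrsim A_0$ and $s\le d-1$, it follows that
$$I\gtrsim A_0H^{1-d}\ge\eta H^{-2d}r^{-s},\qquad\int_SA\lesssim A_0\ln r.\tag{16}$$

We have $|\Delta|\le JA\le J^{-d}r^{-3/2}$. Hence Lemma 3 applies between the two boundaries, and $kr|\Delta|\le r^{-1/2}$ for $k\le J$. In polar coordinates,
$$\Lambda_{kr}(R_2,\tilde P_k)-\Lambda_{kr}(R_1,\tilde P_k)=\int_S\Delta\,v_ke^{ikr\Phi}R_1^{d-1}\,d\theta+O\Big(Jr^{-1/2}\int_SA\Big).$$
Insert the definition of $\Delta$ and sum over $k$. The non-oscillating terms add up to
$$\frac12\sum_{k=1}^J\int_SAR_1^{d-1}\frac{|v_k|^2}{(|v_k|^2+\tau^2)^{1/2}}\ \ge\ cI-CJ\tau\int_SA.$$

There are at most $2J^2$ other terms. Each has the form $\int_SAZe^{ijr\Phi}$, where $j$ is a nonzero integer, $|Z|\lesssim1$ and $|\nabla Z|\lesssim H^{d+2}$. Cut such an integral smoothly at $\varrho\sim r^{-1/3}$. Since $A\sim\max A$ on $\{\varrho\le r^{-1/4}\}$, the inner part is $O(r^{-(d-1)/12}\int A)$. On the outer part, use $|\nabla A|\lesssim A/\varrho$ and integrate by parts once. This gains the factor
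$$\frac{\varrho^{-1}+H^{d+2}}{r\varrho}\lesssim r^{-1/3}.$$
So each of these terms is $O(r^{-1/6}\int A)$.

By (14), $J\tau+J^2r^{-1/6}\lesssim H^{-d}$. By (16), $H^{-d}\int A\lesssim I\,(\ln r)/H=o(I)$. Therefore
$$\Sigma(R_2)-\Sigma(R_1)\ge cI.\tag{17}$$

*Step 4: the gain exceeds the contribution of the critical points.* If $d\ge4$, then Lemma 4, (14) and (16) give
$$|\Sigma(R_1)|\lesssim Jr^{-\alpha}\le H^{-2d-1}r^{-s}=o(I).$$

If $d=3$, then $J=1$ and $s=\alpha=2$, so there is no power of $r$ to spare. We gain a logarithm instead. On each annulus $r^{-1/4}\le|\theta-\theta_\pm|\le r^{-1/8}$, the integral of $A$ is of exact order $\eta r^{-2}\ln r$. On the same annulus, $|v_1(\theta_\pm)|\le|v_1(\theta)|+CHr^{-1/8}$. Averaging this inequality with weight $A$ gives
$$|v_1(\theta_\pm)|\lesssim\frac{r^2I}{\eta\ln r}+Hr^{-1/8}.$$
Since $\eta\ln r\to\infty$, Lemma 4, (14) and (16) now yield
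$$|\Sigma(R_1)|\lesssim\frac I{\eta\ln r}+H^{-7}r^{-2}=o(I).$$

In both cases, Lemma 3 shows that $|\Sigma(R)-\Sigma(R_2)|\lesssim Jr^{-2d}=o(I)$. Combining these bounds with (17), we get $\Sigma(R)>0$ for large $N$. □

A ripple added at one stage disturbs the moments at all earlier frequencies. We therefore choose the ripples of all stages at once, by a fixed point argument.

**Theorem 3** *Assume (11), and let $q=q(d,s)$ and $L=6d+6$ be as above. Let $K(R_*)$ be a positively curved $C^\infty$ body, $e$ a unit vector, and $\epsilon>0$. There are a positively curved convex body $K=K(R)$ with $\|R-R_*\|_{C^s}<\epsilon$ and integers*
$$N_1\ge2,\qquad r_j=N_j^q,\qquad N_{j+1}=r_j^L,$$
*such that*
$$\int_KP(u)\,e^{ikr_je\cdot u}\,du=0\qquad\text{for all }j\ge1,\ P\in\Pi_{N_j},\ 1\le k\le J(N_j).\tag{18}$$
*In particular, for $\delta$ uniform on $K$, all derivatives of $f_\delta^{ft}$ of order at most $r_j^{1/q}$ vanish at $r_je$.*

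*Proof* Take $N_1$ large, and let $\mathcal B=\prod_j\mathcal B_{N_j}$ carry the product topology. Given $(\mathbf P_j)_{j\ge1}\in\mathcal B$, put $R^{(0)}=R_*$. Let $R^{(j)}$ be the function that Lemma 5, with $N=N_j$, assigns to $(R^{(j-1)},\mathbf P_j)$.

The numbers $\ln N_j$ grow geometrically, so $\sum_j(\ln N_j)^{-1/2}$ is as small as we wish. By Lemma 5(a) and induction, each $R^{(j)}$ is $N_{j+1}$-regular, and the recursion is well defined. The sequence converges in $C^s$, uniformly over $\mathcal B$, to some $R\in\mathcal U$ with $\|R-R_*\|_{C^s}<\epsilon$. Thus $R$ depends continuously on $(\mathbf P_j)$. Moreover,
$$\|R-R^{(j)}\|_\infty\le\sum_{i>j}N_i^{-1}\le r_j^{-2d}.$$

Define $\mathbf V_j\in\Pi_{N_j}^{J(N_j)}$ by requiring
$$\langle\mathbf V_j,\mathbf Q\rangle=\operatorname{Re}\sum_k\Lambda_{kr_j}(R,Q_k)\qquad\text{for all }\mathbf Q\in\Pi_{N_j}^{J(N_j)}.$$
It is a continuous function on $\mathcal B$. By Lemma 5(b),
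$$\langle\mathbf V_j,\mathbf P_j\rangle>0\qquad\text{whenever }\|\mathbf P_j\|=1.\tag{19}$$
The set $\mathcal B$ is compact and convex. By the Schauder–Tychonoff theorem, the continuous map
$$(\mathbf P_j)_{j\ge1}\longmapsto\Big(\frac{\mathbf P_j-\mathbf V_j}{\max\{1,\|\mathbf P_j-\mathbf V_j\|\}}\Big)_{j\ge1}$$
has a fixed point.

Suppose that $\sigma=\|\mathbf P_j-\mathbf V_j\|>1$ for some $j$ at this fixed point. Then $\|\mathbf P_j\|=1$ and $\mathbf V_j=(1-\sigma)\mathbf P_j$, contrary to (19). So every denominator equals $1$, and $\mathbf V_j=0$ for all $j$.

Testing against $Q$ and $iQ$ in each component gives $\Lambda_{kr_j}(R,Q)=0$ for all $Q\in\Pi_{N_j}$. The operator $\partial_e$ is nilpotent on $\Pi_{N_j}$, so $Q\mapsto Q+\partial_eQ/(ikr_j)$ is a bijection of this space. This proves (18). □

**Remark 1** By (18) and Taylor's formula for $e^{i\xi\cdot u}$,
$$|f_\delta^{ft}(\pm kr_je+\xi)|\le\frac{(C|\xi|)^{N_j+1}}{(N_j+1)!}\le e^{-N_j}\qquad\text{for }|\xi|\le cN_j,\ 1\le k\le J(N_j).\tag{20}$$
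Hence $f_\delta^{ft}$ is not slowly decreasing in the sense of Ehrenpreis (1960). By his theorem, convolution with the indicator function of this convex body has no fundamental solution in the space of distributions.

## 5 Logarithmic rates with less smooth boundaries

By (20), the noise almost erases a whole ball of frequencies around $r_je$. We place the difference of two regression functions there.

**Theorem 4** *Assume (11), and let $\delta$ be uniform on a body $K$ given by Theorem 3. With $\kappa=3q^2L$, which depends only on $d$ and $s$,*
$$(\ln n)^{-\kappa\beta}\lesssim\mathcal R_n(K)\lesssim\Big(\frac{\ln\ln n}{\ln n}\Big)^{2\beta}\qquad\text{for all large }n.$$
*The lower bound holds even if $X$ is known to be uniform on $\Omega$. For $d\ge4$, it still holds if, in addition, $\varepsilon$ is known to be standard normal and independent of $X$.*

*Proof* The upper bound is Theorem 1(b). For the lower bound, let $j$ be the least index with $N_j\ge(\ln n)^3$, and write $N=N_j$ and $r=r_j$. For large $n$ we have $j>1$, so
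$$r=N_{j-1}^{q^2L}\le(\ln n)^\kappa.$$

The norm
$$\|\chi\|_*=(2\pi)^{-d}\int|\chi^{ft}(\xi)|\,e^{|\xi|^{1/2}}\,d\xi$$
is submultiplicative and dominates the supremum norm. Choose a real function $\chi$ supported in $D$, with $\chi(x)=1$ and $\|\chi\|_*<\infty$. Any suitable bump function of Gevrey order less than $2$ will do. Put
$$g(u)=c_0r^{-\beta}\chi(u)\cos\big(re\cdot(u-x)\big),$$
where $c_0$ does not depend on $n$ and is so small that $c_0\|\chi\|_*\le1/2$ and $\|g\|_{C^\beta}\le B|\Omega|$.

For odd $k$, the function $\cos^k\phi$ is a convex combination of the functions $e^{il\phi}$ with $l$ odd and $|l|\le k$. For $1\le|l|\le J(N)$, inequality (20) gives
$$\sup_\xi|f_\delta^{ft}(lre+\xi)|\,e^{-|\xi|^{1/2}}\le e^{-c\sqrt N}.$$
Since $g^k*f_\delta$ is supported in $D+K$, Fourier inversion yields
$$\|g^k*f_\delta\|_1\lesssim\|g^k*f_\delta\|_\infty\le2^{-k}e^{-c\sqrt N}\qquad\text{for odd }k\le J(N).\tag{21}$$

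Let $X$ be uniform on $\Omega$, and compare $m=g$ with $m=-g$. First take $Y\in\{-1,1\}$. Both laws belong to $\mathcal P_\beta$, and by (21) the $L^1$ distance between the two laws of $(W,Y)$ is
$$2|\Omega|^{-1}\|g*f_\delta\|_1\lesssim e^{-c\sqrt N}.$$

Next let $d\ge4$, and take $\varepsilon$ independent of $X$ with the standard normal density $\gamma$. Again both laws belong to $\mathcal P_\beta$. The Hermite polynomials satisfy $\int|\mathrm{He}_k|\,\gamma\le\sqrt{k!}$ and
$$\gamma(y-g)-\gamma(y+g)=2\gamma(y)\sum_{k\text{ odd}}\frac{g^k\,\mathrm{He}_k(y)}{k!}.$$
So the $L^1$ distance is at most
$$\frac2{|\Omega|}\sum_{k\text{ odd}}\frac{\|g^k*f_\delta\|_1}{\sqrt{k!}}\lesssim e^{-c\sqrt N}.$$
Here we used (21) for $k\le N$ and $|g|\le1/2$ for $k>N$.

In both cases, the total variation distance between the laws of the two samples is $O(ne^{-c\sqrt N})$, which tends to zero. Le Cam's bound shows that the minimax risk is at least a constant times $g(x)=c_0r^{-\beta}\ge c_0(\ln n)^{-\kappa\beta}$. □

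The failure of polynomial rates is also typical in the sense of Baire category.

**Corollary 1** *Let $d\ge3$ and $\kappa=\kappa(d,2)$. For all $K$ in a dense $G_\delta$ set of convex bodies, in the Hausdorff metric, each of the inequalities*
$$\mathcal R_n(K)>(\ln n)^{-\kappa\beta-1},\qquad\mathcal R_n(K)<n^{-\beta/(2\beta+2d+1)}\ln n$$
*holds for infinitely many $n$.*

*Proof* Estimators may be truncated to $[-B^2,B^2]$, and the uniform law on $K$ is continuous in total variation as a function of $K$. So $\mathcal R_n$ is continuous for each $n$. For either inequality and any $n_0$, the bodies that satisfy it for some $n\ge n_0$ therefore form an open set.

Positively curved $C^\infty$ bodies are dense (Schneider 2014). Hence these open sets are dense, by Theorems 3 and 4 for the first inequality and by Theorem 2 for the second. The convex bodies form a Baire space, and the assertion follows by intersecting over $n_0$. □

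## 6 Concluding remarks

The Fourier-oscillating noises of Guo and Liu (2017) have zeros of bounded order. Theorem 3 shows that, from dimension three on, uniform noise need not have this property, even when its support is convex, positively curved and $C^2$-close to a ball. Strong consistency at Lebesgue points survives for every convex body (Theorem 1). Polynomial rates do not, and Theorems 2 and 4 give the exact boundary smoothness that guarantees them among positively curved bodies.

Three questions remain open. First, the powers of $\ln n$ in the two bounds of Theorem 4 do not match, and we have not tried to optimize $\kappa$. Second, for $d=3$ the lower bound uses binary responses. We have not proved it in the submodel where $\varepsilon$ is independent of $X$. Third, the weights $\psi_h$ come from a duality argument and the bodies of Theorem 3 from a fixed point theorem. Explicit versions of both would be needed for numerical work.
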